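# Finer Rewards, Harder Search: An Exact Quantization Law for the Algorithmic Search Framework

Claude

*Autonomous unpublished manuscript*

**Keywords:** Algorithmic Search Framework, satisfaction, quantization, convex order, Chow stability

**Abstract:** Upper bounds in the continuous Algorithmic Search Framework (ASF) suggest that a finer measure of success lowers the best achievable performance. We prove an exact law behind this suggestion. Whenever one satisfaction grid refines another, a single randomized rounding turns every search problem on the fine grid into one on the coarse grid. It preserves the expected satisfaction of every algorithm, and increases neither the dependence on the information resource nor the divergence of the prior from uniform. We also determine, within a factor of six, the worst-case loss in passing from a grid to the continuum. For grids that are not nested, the law holds when the ratio of resolutions is large and can fail when it is close to one. The underlying inequality also shows that the toric varieties of hypersimplices are Chow polystable at every level.

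## 1 Introduction

The ASF treats learning as search and bounds the success of an algorithm by the information available to it (Montañez, 2017). Knell et al. (2024) replaced its binary target sets with graded *satisfactions*. They derived upper bounds that depend on how satisfaction is quantized, and concluded that finer quantization lowers the maximum theoretical performance.

That conclusion concerns the central question about the continuous framework: what changes when targets become rewards? However, a comparison of two upper bounds does not order the quantities being bounded. It leaves open whether finer rewards really make search harder, and by how much.

We compare the search problems themselves. Our main theorem gives a way of rounding satisfaction vectors from a fine grid to a coarser nested grid that is unbiased, conserves total satisfaction, and carries the uniform distribution exactly to the uniform distribution. Classical rounding schemes have the first two properties, but they give too little weight to vectors with extreme entries. We show that this defect can always be repaired without introducing bias. The theorem holds for every finite search space, with no error term.

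After reviewing earlier work and the framework, we state the results and illustrate them on a small problem. All proofs are in the Appendix.

## 2 Related Work

Montañez (2017) bounded the probability of finding a target using two quantities: the mutual information between target and information resource, and the divergence of the target distribution from uniform. The bounds of Knell et al. (2024) use the same two quantities. They also compare a satisfaction vector with its thresholded version, up to an additive term that is at least $1/2$.

Our comparisons use the convex order and its characterization by couplings (Blackwell, 1953; Strassen, 1965). Two special cases are classical. With two hypotheses, the problem is the monotonicity of averages of a convex function over equally spaced points (Bennett and Jameson, 2000). When the upper limit on satisfaction imposes no constraint, it is solved by Pólya's urn. For the general case we combine systematic sampling (Madow, 1949) with a correlation inequality for majorization, which we derive from a theorem of Efron (1965).

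Comparing a grid with the continuum is also a problem in algebraic geometry. Ono (2013) showed that Chow stability of a toric variety amounts to an inequality between lattice averages and integrals of convex functions. Lee et al. (2019) and Lee and Yotsutani (2024) verified such inequalities for certain surfaces and, asymptotically, for families such as cross-polytopes. Their interpolation on triangulations is a precursor of our rounding step.

The closest work we know is Section 7 of arXiv:2612.31394 (2026). It uses majorization and log-concavity to prove sharp K-stability inequalities for hypersimplices. These compare facet averages with volume averages, and describe our problem to first order as the grid spacing tends to zero. They do not by themselves decide the comparison on a fixed grid: a K-polystable toric variety can be Chow unstable at every level (Lee et al., 2019). Our inequality holds on every grid and between any two nested grids.

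## 3 The Algorithmic Search Framework (ASF)

### 3.1 The Search Problem

Let the search space $\Omega$ have $n\ge2$ elements. A satisfaction vector assigns a value in $[0,1]$ to each element. We fix the total satisfaction $k\in(0,n)$ and write

$$\tau_\infty=\{\mathbf s\in[0,1]^n:\mathbf s^\top\mathbf 1=k\},\qquad p=k/n,\qquad \bar p=\min(p,1-p).$$

A search problem is a pair $(S,F)$ with an arbitrary joint distribution, where $S\in\tau_\infty$ and $F$ is the external information resource.

### 3.2 The Search Algorithm

An algorithm $\mathcal A$ may query $\Omega$ adaptively, but it learns about $S$ only through $F$. By decomposability (Knell et al., 2024), its expected per-query satisfaction is

$$q_{\mathcal A}(S,F)=\mathbb E[S^\top\overline{\mathbf P}_F],$$

where $\overline{\mathbf P}_F$ is its average query distribution given $F$. Every measurable map $F\mapsto\overline{\mathbf P}_F$ is allowed. Uniform sampling achieves $p$, so we call $q_{\mathcal A}-p$ the *advantage*.

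## 4 Quantized ASF

### 4.1 Definitions

We hold the range and the total satisfaction fixed, so that only the granularity varies.

**Definition 4.1** (Resolution)**.** A *resolution* is either $\infty$ or a positive integer $m$ with $mk\in\mathbb Z$. For finite $m$, let $\tau_m=\tau_\infty\cap\{0,\frac1m,\dots,1\}^n$. Let $U_m$ be uniformly distributed on $\tau_m$. A problem has resolution $m$ if $S\in\tau_m$. By convention, every finite $m$ divides $\infty$.

Resolution $1$ is the original ASF with targets of size $k$. Resolution $m'$ refines resolution $m$ when $m$ divides $m'$.

**Definition 4.2** (Optimal Performance)**.** Let $V_m(I_0,D_0)$ be the supremum of $q_{\mathcal A}(S,F)$ over all algorithms and all problems of resolution $m$ with

$$I(S;F)\le I_0,\qquad D_{\rm KL}(S\,\|\,U_m)\le D_0.$$

The divergence is taken between the distributions of the two vectors.

**Definition 4.3** (Reduction)**.** Resolution $m'$ *reduces to* resolution $m$ *with factor* $\gamma\in(0,1]$ if every problem $(S',F)$ of resolution $m'$ admits a problem $(S,F)$ of resolution $m$, with the same resource, such that

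$$I(S;F)\le I(S';F),\qquad D_{\rm KL}(S\,\|\,U_m)\le D_{\rm KL}(S'\,\|\,U_{m'}),$$

$$q_{\mathcal A}(S,F)-p=\gamma\,\big(q_{\mathcal A}(S',F)-p\big)\quad\text{for every }\mathcal A.$$

When no factor is mentioned, $\gamma=1$.

**Definition 4.4** (Convex Order)**.** We write $X\le_{\rm cx}Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for every continuous convex function $f$.

## 5 Results

### 5.1 The Refinement Law

We begin with a lemma that translates reductions into inequalities.

**Lemma 5.1.** *Resolution $m'$ reduces to resolution $m$ with factor $\gamma$ if and only if*

$$p\mathbf 1+\gamma(U_{m'}-p\mathbf 1)\le_{\rm cx}U_m.$$

**Theorem 5.2** (Refinement Law)**.** *For all $n$ and $k$, and all resolutions such that $m$ divides $m'$,*

$$U_{m'}\le_{\rm cx}U_m.$$

*Equivalently, there is a randomized map $R:\tau_{m'}\to\tau_m$ such that $\mathbb ER(\mathbf s)=\mathbf s$ for all $\mathbf s$ and $R(U_{m'})$ is uniform on $\tau_m$. Hence resolution $m'$ reduces to resolution $m$.*

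The map $R$ does not depend on the prior, the resource or the algorithm. Whatever an algorithm achieves with fine rewards, the same algorithm achieves with coarse rewards at no greater information cost.

### 5.2 Expected Satisfaction Under Refinement

**Corollary 5.3.** *If $m$ divides $m'$, then $V_{m'}(I_0,D_0)\le V_m(I_0,D_0)$ for all $I_0,D_0\ge0$. The inequality is strict if $m'\ne m$, $D_0=0$, and*

$$0<I_0<\log n-\mathbb E\log\big|\arg\max_\omega U_m(\omega)\big|.$$

For nested grids, this establishes the relationship proposed by Knell et al. (2024) for the true optimum. For integer $k$ it gives

$$V_1\ge V_2\ge V_4\ge\dots\ge V_\infty.$$

The upper limit on $I_0$ is the information carried by a uniformly chosen best hypothesis.

### 5.3 The Price of Quantization

We next bound the size of the gap.

**Theorem 5.4.** *Let $\ell=\lceil1/\bar p\rceil$. Every finite resolution $m$ reduces to every resolution with factor $m/(m+\ell)$. In particular, for all $I_0$ and $D_0$,*

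$$V_\infty-p\;\le\;V_m-p\;\le\;\Big(1+\frac\ell m\Big)(V_\infty-p).$$

*Let $\gamma_m$ be the largest factor with which $m$ reduces to $\infty$. If $|k-n/2|\ge1/2$, then*

$$\frac1{4m\bar p+2}\;\le\;1-\gamma_m\;\le\;\frac3{2m\bar p+3}.$$

The effect of quantization is therefore governed by the single number $m\bar p$. For small $\varepsilon$, a resolution of order $1/(\varepsilon\bar p)$ is necessary and sufficient for a reduction to the continuum that loses only an $\varepsilon$ fraction of the advantage. The size of the search space matters only through $p$.

### 5.4 Grids That Are Not Nested

One might expect the law to hold whenever $m'>m$. This is false.

**Theorem 5.5.** *Fix $n$ and $k$, and let $m<m'$ be finite resolutions.*

1. *If $k\le1$ or $k\ge n-1$, then $m'$ reduces to $m$.*
2. *There is a constant $C=C(n,k)$ such that $m'$ reduces to $m$ whenever $m'\ge Cm$.*
3. *If $k$ is an integer with $2\le k\le n-2$, there are $\varepsilon>0$ and $m_0$ such that $m'$ does not reduce to $m$ whenever $m_0\le m<m'\le(1+\varepsilon)m$.*

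The first part is the classical urn case. For integer $k$, the third part shows that it is the only case in which the law holds for all pairs of resolutions.

### 5.5 A Consequence for Toric Varieties

For a finite resolution $m$, the dilate $m\tau_\infty$ is a lattice polytope and so defines a polarized toric variety. For integer $k$, the polytope $\tau_\infty$ is a hypersimplex. Its variety is the closure of a generic torus orbit in the Grassmannian $\mathrm{Gr}(k,n)$.

**Theorem 5.6.**

1. *For every $n$, $k$ and finite resolution $m$, the polarized toric variety of $m\tau_\infty$ is Chow polystable.*
2. *For every non-integer $k\in(1,n-1)$, the toric manifold of $\tau_\infty$ has a Kähler metric of constant scalar curvature in the class determined by $\tau_\infty$.*

For $1<k<2$, the manifold is the blow-up of $\mathbb{CP}^{n-1}$ at its $n$ coordinate points. The class is proportional to $H-\varepsilon\sum_iE_i$, where $H$ is the hyperplane class, the $E_i$ are the exceptional divisors, and $\varepsilon=1-1/k$. The theorem covers the whole Kähler range $0<\varepsilon<1/2$, whereas gluing methods treat small $\varepsilon$ (Arezzo et al., 2011). The facet inequality behind the second part is the non-integer counterpart of the one in arXiv:2612.31394.

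## 6 Example

### 6.1 Setup

Take $n=4$, $k=2$ and $S=U_m$. The resource reveals the satisfaction $S_1$ of the first hypothesis, and the algorithm then makes one query. Each other hypothesis has conditional mean $(2-S_1)/3$, so the best expected satisfaction is

$$q_m=\mathbb E\max\{S_1,(2-S_1)/3\}.$$

By inclusion and exclusion, exactly $\binom{m+2}2+a(m-a)$ vectors in $\tau_m$ have first entry $a/m$.

### 6.2 Example Result

Table 1: Best expected satisfaction at each resolution.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $q_m$ | 5/6 | 27/38 | 47/66 | 117/170 | 503/730 | 941/1386 | 21/32 |
| Decimal | .8333 | .7105 | .7121 | .6882 | .6890 | .6789 | .6563 |

Each $q_m$ is the mean of the same convex function. As Theorem 5.2 requires, the values fall along the chains $1,2,4,\infty$ and $1,3,6,\infty$. They rise from $m=2$ to $m=3$, and again from $m=4$ to $m=5$. Thus adding a level can improve the best performance on a concrete problem when the new grid does not contain the old one.

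## 7 Conclusion

Refining a satisfaction grid never raises optimal performance at fixed information cost, and one rounding map proves this for all problems and algorithms at once. The worst-case relative loss in passing from resolution $m$ to the continuum has order $1/(1+m\bar p)$. Without nesting, the rounding map need not exist.

Two questions remain open. We do not know whether the constant in Theorem 5.5 can be chosen independently of $n$ and $k$. We also do not know whether $V_m$ is monotone across grids that are not nested, since the failure of a reduction does not rule this out.

## APPENDIX

Let $L_{m,K}=\{a\in\{0,\dots,m\}^n:\sum_i a_i=K\}$, and let $A_{m,K}$ be uniform on this set. Thus $mU_m$ has the distribution of $A_{m,mk}$.

Write $\Sigma_j(a)$ for the sum of the $j$ smallest entries of $a$. For vectors with equal totals, $a\prec b$ means that $\Sigma_j(a)\ge\Sigma_j(b)$ for all $j$. A function is *Schur-convex* if it is nondecreasing for $\prec$, and *Schur-concave* if it is nonincreasing. A *transfer* replaces two entries $a_i\ge a_j$ by $a_i+1$ and $a_j-1$.

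We use the following published facts.

* **Majorization** (Marshall et al., 2011). Symmetric convex functions are Schur-convex. A symmetric function on $L_{m,K}$ is Schur-convex if and only if no transfer within $L_{m,K}$ decreases it.
* **Couplings** (Strassen, 1965). For bounded random vectors, $X\le_{\rm cx}Y$ if and only if some coupling has $\mathbb E[Y\mid X]=X$. On a finite partially ordered set, $\mathbb Eh(X)\le\mathbb Eh(Y)$ for all nondecreasing $h$ if and only if some coupling has $X\le Y$.
* **Efron's theorem** (Efron, 1965). Independent log-concave integer-valued variables, conditioned on their sum, are stochastically nondecreasing in that sum for the coordinatewise order.

**Lemma A.1.** *Let $v:\mathbb Z\to[0,\infty)$ be log-concave, with support a finite interval. Let $\mu_{v,n,K}$ be the distribution proportional to $\prod_iv(a_i)$ on $\{\sum_i a_i=K\}$. Any two Schur-convex functions $f,g$ on its support satisfy $\operatorname{Cov}(f,g)\ge0$.*

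*Consequently, if a random vector $B\in L_{m,K}$ has a Schur-concave mass function, then $B\le_{\rm cx}A_{m,K}$.*

*Proof.* We use induction on $n$, for all $v$ and $K$ at once. The case $n=1$ is trivial.

Draw $a\sim\mu_{v,n,K}$ and independent uniform variables $\theta_i\in(0,1)$. Put $Z=\max_i(a_i+\theta_i)$. Given $Z=z$ and the maximizing index, that entry of $a$ equals $c=\lfloor z\rfloor$. The remaining entries form a vector

$$Y_z\sim\mu_{v_z,n-1,K-c},\qquad v_z(t)=v(t)\min\{1,(z-t)_+\}.$$

The weight $v_z$ is log-concave, and $f(c,\cdot)$ and $g(c,\cdot)$ are Schur-convex. By induction, $\operatorname{Cov}(f,g\mid Z)\ge0$.

Two nondecreasing functions of $Z$ have nonnegative covariance. By the law of total covariance, it therefore suffices to show that $\mathbb E[f\mid Z=z]$ is nondecreasing in $z$ for every Schur-convex $f$.

Take two possible values $z<z'$ with integer parts $c\le c'$, and let $W\sim\mu_{v_{z'},n-1,K-c}$. On the support of $v_{z'}$, the ratio $r=v_z/v_{z'}$ equals $1$ below $c$, lies in $(0,1]$ at $c$, and vanishes above $c$. For $s\ge t$ we then have

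$$r(s+1)r(t-1)\le r(s)r(t),$$

because the left side is $0$ when $s\ge c$ and the right side is $1$ otherwise. The density of $Y_z$ relative to $W$ is proportional to $\prod_ir(y_i)$, so it is Schur-concave. By induction, $\mathbb Eh(Y_z)\le\mathbb Eh(W)$ for all Schur-convex $h$. Applying the coupling theorem to sorted vectors, we can arrange that $Y_z\prec W$.

Since $K-c'\le K-c$, Efron's theorem lets us also arrange that $Y_{z'}\le W$ coordinatewise. For $j\le n-1$,

$$\Sigma_j(c,Y_z)=\Sigma_j(Y_z)\ge\Sigma_j(W)\ge\Sigma_j(Y_{z'})=\Sigma_j(c',Y_{z'}).$$

Both full vectors have total $K$, so $(c,Y_z)\prec(c',Y_{z'})$. This completes the induction.

For the consequence, let $w$ be the mass function of $B$ and put $A=A_{m,K}$. Given a convex $f$, let $\bar f$ be its average over all permutations of the coordinates. Both distributions are symmetric, so

$$\mathbb Ef(B)=\frac{\mathbb E[\bar f(A)w(A)]}{\mathbb Ew(A)}\le\mathbb E\bar f(A)=\mathbb Ef(A).\qquad\square$$

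**Lemma 5.1.** *Resolution $m'$ reduces to $m$ with factor $\gamma$ if and only if $T(U_{m'})\le_{\rm cx}U_m$, where $T(\mathbf s)=p\mathbf 1+\gamma(\mathbf s-p\mathbf 1)$.*

*Proof.* Suppose the order holds. The coupling theorem gives a randomized map $R$ such that $R(U_{m'})$ is uniform on $\tau_m$ and $\mathbb ER(\mathbf s)=T(\mathbf s)$ for almost every $\mathbf s$. On the exceptional null set, redefine $R$ to have the required mean. This is possible because $\tau_m$ contains the vertices of $\tau_\infty$.

Put $S=R(S')$, using fresh randomness. The two information inequalities follow from data processing. The identity for $q_{\mathcal A}$ follows from $\mathbb E[S\mid S',F]=T(S')$.

Conversely, apply a reduction to $F=S'=U_{m'}$. The divergence condition forces $S$ to be uniform. The vector $\Delta=\mathbb E[S\mid F]-T(F)$ has total zero, and $\mathbb E[\Delta^\top\overline{\mathbf P}_F]=0$ for every algorithm. Querying a largest entry of $\Delta$ gives $\mathbb E\max_i\Delta_i=0$, so $\Delta=0$ almost surely. Jensen's inequality now gives the order. $\square$

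**Theorem 5.2.** *If $m$ divides $m'$, then $U_{m'}\le_{\rm cx}U_m$.*

*Proof.* We first recall systematic sampling. Let $x\in\mathbb R^n$ have an integer total. Choose a uniform permutation $\pi$ and an independent uniform $\theta\in[0,1)$. Put $y_0=0$ and $y_j=x_{\pi(1)}+\dots+x_{\pi(j)}$, and round $x$ to the integer vector $b$ given by

$$b_{\pi(j)}=\lfloor y_j+\theta\rfloor-\lfloor y_{j-1}+\theta\rfloor.$$

Then $b$ has the same total as $x$, its mean is $x$, and $|b_i-x_i|<1$ for all $i$.

The distribution of $b$ is equivariant under permutations and integer translations of $x$. Hence $\Pr(b\mid x)=h(x-b)$ for a symmetric function $h\ge0$ on $\mathcal H=\{e:\sum_i e_i=0\}$. This function vanishes outside $(-1,1)^n$. It is positive near $0$, because a vector with $\sum_i|e_i|<1/4$ rounds to $0$ whenever $\theta\in[1/4,3/4]$.

Let $K=mk$, and round $X=mU_{m'}$ in this way. We obtain $B\in L_{m,K}$ with $X\le_{\rm cx}B$.

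Let $\lambda$ be counting measure on $\mathcal H\cap\frac m{m'}\mathbb Z^n$, or Lebesgue measure on $\mathcal H$ if $m'=\infty$. Since $m$ divides $m'$, every $b\in L_{m,K}$ lies on the grid of $X$. Therefore $\Pr(B=b)$ is proportional to

$$w(b)=\int h(e)\,\mathbb 1\{b+e\in[0,m]^n\}\,d\lambda(e).$$

Because $|e_i|<1$ wherever $h(e)>0$, only the extreme entries of $b$ impose constraints:

$$w(b)=\int h(e)\prod_{i:\,b_i=0}\mathbb 1\{e_i\ge0\}\prod_{i:\,b_i=m}\mathbb 1\{e_i\le0\}\,d\lambda(e).\tag{1}$$

The function $w$ is symmetric. A transfer within $L_{m,K}$ acts on entries with $1\le b_j\le b_i\le m-1$. It can add indicator factors to (1), but cannot remove any. Thus $w$ is Schur-concave, and Lemma A.1 gives

$$mU_{m'}\le_{\rm cx}B\le_{\rm cx}A_{m,K}.$$

Dividing by $m$ proves the order. Lemma 5.1 and its proof supply the map $R$ and the reduction. $\square$

We record a strict form of the last step. The *pattern* of $b$ specifies which entries equal $0$ and which equal $m$.

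**Lemma A.2.** *When $\lambda$ is Lebesgue measure, the function (1) depends only on $n$ and the pattern of $b$. Every transfer that changes the pattern lowers it by at least some $\delta(n)>0$.*

*Proof.* The first claim is visible in (1). Suppose that a transfer from $j$ to $i$ changes the pattern. Consider the small vectors $e\in\mathcal H$ with $e_i>0$ and $e_j<0$ that strictly satisfy the constraints of $b$. They form a nonempty open subset of $\mathcal H$ on which $h>0$. They contribute to (1) before the transfer but not after it. There are finitely many patterns, so the decrease is bounded away from zero. $\square$

**Corollary 5.3.** *If $m$ divides $m'$, then $V_{m'}\le V_m$, strictly under the stated conditions.*

*Proof.* The weak inequality follows from the reduction. For strictness we use the standard variational argument of rate-distortion theory. For $\beta>0$, put

$$\Lambda_m(\beta)=\mathbb E\log\Big(\frac1n\sum_\omega e^{\beta U_m(\omega)}\Big).$$

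The integrand is strictly convex on $\tau_\infty$, and $U_m$ and $U_{m'}$ have different distributions. The coupling of Theorem 5.2 therefore gives $\Lambda_{m'}(\beta)<\Lambda_m(\beta)$.

Let $S=U_m$, and let the resource name a hypothesis $X$ drawn with probability proportional to $e^{\beta S(X)}$. By symmetry $X$ is uniform, so

$$I(S;X)=\beta\,\mathbb ES(X)-\Lambda_m(\beta).$$

This is continuous in $\beta$, vanishes at $0$, and tends to the stated upper limit on $I_0$ as $\beta\to\infty$. Choose $\beta$ so that it equals $I_0$. Then $\beta V_m(I_0,0)\ge I_0+\Lambda_m(\beta)$.

Now let $S'=U_{m'}$ and $I(S';F)\le I_0$. Let $X\sim\overline{\mathbf P}_F$ have marginal distribution $\nu$. The Gibbs variational inequality gives

$$\beta\,\mathbb ES'(X)\le I(S';X)+\mathbb E\log\sum_\omega\nu(\omega)e^{\beta S'(\omega)}\le I_0+\Lambda_{m'}(\beta).$$

The last step uses data processing and the fact that the expectation is concave and symmetric in $\nu$. Comparing the two bounds proves strictness. $\square$

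**Lemma A.3.** *Let $t$ be a positive integer, and let $Y$ be uniform on $\{y\in[0,t]^n:\sum_i y_i=Q\}$. If $Q\ge K+n$ and $nt-Q\ge nm-K+n$, then*

$$A_{m,K}-\tfrac Kn\mathbf 1\le_{\rm cx}Y-\tfrac Qn\mathbf 1.$$

*Proof.* Fix $0\le j\le n$, and let $D$ be an independent uniform $j$-element set of coordinates. Consider $A_{m,K}+\mathbf 1_D$. Its mass at $b\in L_{m+1,K+j}$ is proportional to the number of $j$-element sets that contain every $i$ with $b_i=m+1$ and no $i$ with $b_i=0$. A transfer can only add constraints, so this count is Schur-concave. Jensen's inequality and Lemma A.1 give

$$A_{m,K}+\tfrac jn\mathbf 1\le_{\rm cx}A_{m,K}+\mathbf 1_D\le_{\rm cx}A_{m+1,K+j}.$$

Iterating, we obtain

$$A_{m,K}-\tfrac Kn\mathbf 1\le_{\rm cx}A_{M,J}-\tfrac Jn\mathbf 1\qquad\text{whenever }0\le J-K\le n(M-m).\tag{2}$$

Now condition on $J=\sum_i\lfloor Y_i\rfloor$. The cells $\{\lfloor y\rfloor=a\}$ with $a\in L_{t-1,J}$ are translates of the symmetric set $\{\xi\in[0,1)^n:\sum_i\xi_i=Q-J\}$. Hence $\lfloor Y\rfloor$ is conditionally uniform on $L_{t-1,J}$, and

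$$\mathbb E\big[Y-\tfrac Qn\mathbf 1\;\big|\;\lfloor Y\rfloor\big]=\lfloor Y\rfloor-\tfrac Jn\mathbf 1.$$

Since $Q-n\le J\le Q$, the hypotheses allow us to use (2) with $M=t-1$. Apply Jensen's inequality and average over $J$. $\square$

**Theorem 5.4.** *Resolution $m$ reduces to every resolution with factor $m/(m+\ell)$, and the stated bounds on $V_m$ and $\gamma_m$ hold.*

*Proof.* Apply Lemma A.3 with $K=mk$, $t=m+\ell$ and $Q=tk$. Its hypotheses hold because $\ell k\ge n$ and $\ell(n-k)\ge n$. Together with Theorem 5.2, it gives

$$p\mathbf 1+\frac m{m+\ell}(U_m-p\mathbf 1)\le_{\rm cx}U_\infty\le_{\rm cx}U_{m'}$$

for every resolution $m'$. Lemma 5.1 yields the reductions, and hence the bounds on $V_m$. Since $\ell\le3/(2\bar p)$, it also yields the upper bound on $1-\gamma_m$.

For the lower bound, the reflection $\mathbf s\mapsto\mathbf 1-\mathbf s$ lets us assume that $k\le(n-1)/2$, so that $\bar p=p$.

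The probability that $mU_m(1)=a$ is proportional to the number of ways in which $n-1$ integers from $\{0,\dots,m\}$ sum to $mk-a$. As a function of the sum, this count is log-concave and symmetric about $m(n-1)/2\ge mk$. The probability is therefore largest at $a=0$. Call that value $\alpha$.

Adding an independent uniform variable on $(0,1)$ to $mU_m(1)$ gives a nonnegative variable with density at most $\alpha$. Its mean $mp+\frac12$ is thus at least $1/(2\alpha)$, so $\alpha\ge1/(2mp+1)$.

In the same way, the density $\varphi$ of $U_\infty(1)$ is log-concave and nonincreasing. A log-concave density has nondecreasing hazard rate, so $\Pr(U_\infty(1)>t)\le e^{-\varphi(0)t}$. Integrating gives $p\le1/\varphi(0)$, and hence $\varphi\le1/p$.

Finally, test the order of Lemma 5.1 on the convex function $(\alpha p-s_1)_+$. This gives

$$\alpha\big(\alpha p-(1-\gamma_m)p\big)\le\frac{(\alpha p)^2}{2p}.$$

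Therefore $1-\gamma_m\ge\alpha/2\ge1/(4mp+2)$. $\square$

**Theorem 5.5.** *Resolution $m'$ reduces to $m$ in the urn case and when $m'/m$ is large. For integers $2\le k\le n-2$, it does not when $m$ is large and $m'/m>1$ is close to $1$.*

*Proof.* (1) By reflection, assume that $k\le1$. Then $mU_m$ is uniform on all nonnegative integer vectors with total $K=mk$. Write $A_K$ for such a vector, so that $U_m=kA_K/K$.

Delete a uniformly chosen unit from $A_{K+1}$. The result has mass at $b$ proportional to $\sum_i(b_i+1)=K+n$, so it is uniform. Its conditional mean is $\frac K{K+1}A_{K+1}$. Hence $A_{K+1}/(K+1)\le_{\rm cx}A_K/K$, and we iterate.

(2) Put $\rho=m'/m$. Partition $\tau_{m'}$ according to the face $G$ of $\tau_\infty$ whose relative interior contains the point. Let $N_G$ be the size of the part belonging to $G$.

Suppose that $N_G>0$ and $G$ is not a vertex. On this part, the free coordinates of $m'U_{m'}$ are uniform among vectors with entries in $\{1,\dots,m'-1\}$ and a fixed total. Apply Lemma A.3 in those coordinates, with $t=m'$ and with $m'-2$ in place of $m$. It shows that the conditional distribution of $U_{m'}$ lies below the continuous uniform distribution on $G$ in the convex order.

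Replace each conditional distribution by that continuous one, multiply by $m$, and round the free coordinates by systematic sampling. Vertices need no rounding. We obtain $B\in L_{m,mk}$ with $mU_{m'}\le_{\rm cx}B$ and

$$|\tau_{m'}|\Pr(B=b)=\sum_{G\ni b/m}\frac{N_G}{m^{\dim G}\operatorname{vol}G}\,w_G(b).\tag{3}$$

Here $w_G$ is the Lebesgue version of (1) in the free coordinates, and volumes are normalized by the integer lattice. For a vertex, $w_G=\operatorname{vol}G=1$.

The sum (3) is symmetric and depends only on the pattern of $b$. For $G=\tau_\infty$, we have $N_G\sim(m')^{n-1}\operatorname{vol}G$ as $m'\to\infty$. The coefficient of this term is therefore at least $\rho^{n-1}/2$ once $\rho$ is large. Since $N_G\le(m')^{\dim G}$, the other terms are nonnegative and total at most $C_1\rho^{n-2}$, where $C_1$ depends only on $n$ and $k$.

By Lemma A.2, a transfer that changes the pattern lowers (3) by at least $\delta(n)\rho^{n-1}/2-C_1\rho^{n-2}$. Other transfers leave it unchanged. For large $\rho$ the mass function is thus Schur-concave, and Lemma A.1 applies.

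(3) Consider the convex function

$$f(\mathbf s)=\big(1-m(k-s_1-\dots-s_k)\big)_+.$$

On $\tau_m$, it equals $1$ at the vertex $(1,\dots,1,0,\dots,0)$ and vanishes elsewhere. On $\tau_{m'}$, it also equals $1-1/\rho$ at the $k(n-k)$ points obtained by moving $1/m'$ from a one to a zero of that vertex. Since $k(n-k)\ge n$,

$$\frac{\mathbb Ef(U_{m'})}{\mathbb Ef(U_m)}\ge\big(1+n(1-1/\rho)\big)\frac{|\tau_m|}{|\tau_{m'}|}.$$

By Ehrhart's theorem, $|\tau_m|$ is a polynomial in $m$ of degree $n-1$. Hence $|\tau_{m'}|/|\tau_m|\le\rho^{n-1/2}$ for all $m'>m\ge m_0$. The functions $1+n(1-1/\rho)$ and $\rho^{n-1/2}$ agree at $\rho=1$, where the first has the larger derivative. The displayed ratio therefore exceeds $1$ for $1<\rho\le1+\varepsilon$, and Lemma 5.1 rules out a reduction. $\square$

**Theorem 5.6.** *The variety of $m\tau_\infty$ is Chow polystable. For non-integer $k\in(1,n-1)$, the class of $\tau_\infty$ contains a Kähler metric of constant scalar curvature.*

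*Proof.* (1) We use the following criterion (Ono, 2013; Lee et al., 2019, Theorem 2.6 and Corollary 2.7). The possibly singular toric variety of a lattice polytope is Chow polystable if the average of every continuous convex function over the polytope is at most its average over the lattice points, with equality only for affine functions.

Our polarization is very ample. Indeed, any lattice point of $rm\tau_\infty$ splits into $r$ lattice points of $m\tau_\infty$ by dealing out its units cyclically, one coordinate after another.

Theorem 5.2 gives the required inequality. Suppose that equality holds for $f$, and hence for its symmetrization $\bar f$. Take $X=mU_\infty$ and $A=A_{m,mk}$, with $B$ and $w$ as in the proof of Theorem 5.2. Then

$$\mathbb E\bar f(X)=\mathbb E\bar f(B)=\mathbb E\bar f(A),$$

so $\operatorname{Cov}(\bar f(A),w(A))=0$.

Let $\mathcal V$ be the vertex set of $m\tau_\infty$. It consists of the points with at most one entry outside $\{0,m\}$. These are permutations of one another, so $\bar f$ attains its maximum at each of them. No transfer leaves $\mathcal V$, and every transfer into $\mathcal V$ changes the pattern. By Lemma A.2, the function $w+\delta(n)\mathbb 1_{\mathcal V}$ is still Schur-concave. Lemma A.1 then gives

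$$0\ge\operatorname{Cov}\big(\bar f(A),\mathbb 1_{\mathcal V}(A)\big)=\Pr(A\in\mathcal V)\big(\max\bar f-\mathbb E\bar f(A)\big).$$

Thus $\mathbb E\bar f(X)=\max\bar f$, and $\bar f$ is constant by continuity. A finite sum of convex functions is constant only if each of them is affine, so $f$ is affine.

(2) Write $P=\tau_\infty$. Each vertex has exactly one fractional coordinate, so $P$ is a Delzant polytope. Let $\sigma$ be the lattice-normalized measure on its facets, and put

$$\mathcal L(f)=\int_{\partial P}\big(f-\mathbb Ef(U_\infty)\big)\,d\sigma.$$

By symmetry, $\mathcal L$ vanishes on affine functions. The required metric then exists if, for some $c>0$, we have $\mathcal L(f)\ge c\int_{\partial P}f\,d\sigma$ for all piecewise linear convex $f$ with $f\ge f(p\mathbf 1)=0$ (Chen and Cheng, 2021; Li et al., 2021, Theorems 1.3 and 4.1). We may assume that $f$ is symmetric and defined on $\mathbb R^n$.

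Write $\mathcal L=\mathcal L_0+\mathcal L_1$, where $\mathcal L_j$ is the integral over the union $\partial_j$ of the facets $\{s_i=j\}$. The number of zero entries is Schur-convex. For $A=A_{m,\lfloor mk\rfloor}$, Lemma A.1 therefore gives

$$\mathbb E[f(A/m)\mid A_1=0]\ge\mathbb Ef(A/m).$$

Letting $m\to\infty$ shows that $\mathcal L_0(f)\ge0$. Counting the entries equal to $m$ shows likewise that $\mathcal L_1(f)\ge0$.

Put $W=p\int_{\partial_0}f\,d\sigma+(1-p)\int_{\partial_1}f\,d\sigma$. Decompose $P$ into cones with apex $p\mathbf 1$, and use $f(p\mathbf 1+t(\mathbf s-p\mathbf 1))\le tf(\mathbf s)$ for $0\le t\le1$. This gives

$$(n-1)\operatorname{vol}P=p\,\sigma(\partial_0)+(1-p)\,\sigma(\partial_1),\qquad\int_Pf\le\frac Wn.$$

Consequently,

$$\mathcal L(f)\ge p\,\mathcal L_0(f)+(1-p)\,\mathcal L_1(f)=W-(n-1)\int_Pf\ge\frac Wn\ge\frac{\bar p}n\int_{\partial P}f\,d\sigma.\qquad\square$$
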